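\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,centernot,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\dep}{\centernot{\indep}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}

\title{A Short Proof that Local Causal Discovery\\ Finds Optimal Adjustment Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal adjustment set estimates a causal effect with the lowest asymptotic variance among valid adjustment sets, but its definition refers to the whole causal graph. Schubert, Claassen and Magliacane showed that their algorithm, Local Optimal Adjustments Discovery (LOAD), finds this set from local information, and that it is sound and complete. Their proof justifies three independence tests separately and relies on forbidden projections of partially directed graphs. In this work, we prove the same theorem, under the same assumptions, from two short lemmas. The first says that a node depends on another, given its parents and any subset of its siblings, exactly when a possibly directed path to the other node avoids the conditioning set. All three tests are special cases. The second handles the final marginalization inside one suitably chosen DAG. It also closes a gap in the original argument: the projection used there need not be a CPDAG, but we show that the orientations LOAD needs always survive.
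\end{abstract}

\section{INTRODUCTION}

Covariate adjustment is a standard way to estimate causal effects from observational data. Valid adjustment sets can be read from a causal graph \citep{perkovic2018}, and one of them, the optimal adjustment set, has the smallest asymptotic variance \citep{henckel2022,rotnitzky2020}. When the graph is unknown, learning all of it for the sake of one effect can be expensive.

\citet{load} avoid this cost with Local Optimal Adjustments Discovery (LOAD). Given two target variables, LOAD learns the neighborhoods of a few nodes. It then uses conditional independence (CI) tests to decide how the targets are related and whether the effect is identifiable. If it is, LOAD discards the possible descendants of the treatment, keeping both targets, and learns the parents of the outcome among the remaining variables. The main theorem of that paper, its Thm.~4.3, states that LOAD is sound and complete.

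The original proof passes through seven lemmas and a corollary. It imports two ancestry tests, establishes the identifiability test by an analysis of four types of paths, and treats the last step by projecting a partially directed graph twice.

In this paper, we give a shorter proof of the full theorem for the unchanged algorithm. Our contributions are:
\begin{itemize}
\item We derive both ancestry tests and the identifiability test from one criterion, which we prove by looking at the first backward edge of a walk.
\item We prove the last step correct by working in a DAG in which the retained variables other than the outcome form an ancestral set.
\item We show on five nodes that an intermediate claim of the original proof fails. Our proof does not use that claim, so the theorem stands.
\end{itemize}

\section{PRELIMINARIES}
\label{sec:prelim}

We use the setting of \citet{load}. The distribution of a finite set of variables $\bV$ is Markov and faithful to a causal directed acyclic graph (DAG) on $\bV$, and all CI tests are answered correctly. The DAGs with the same d-separations as the causal DAG form its Markov equivalence class (MEC). Thus $X \indep Y \mid \bS$ is equivalent to d-separation in any member of the MEC. As in \citet{fang2022}, we regard $X \indep Y \mid \bS$ as true when $Y \in \bS$.

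The completed partially directed acyclic graph (CPDAG) $G$ has the common skeleton of these DAGs. It has a directed edge where they all agree and an undirected edge elsewhere. We write $Pa_G(X)$ for the parents of $X$ and $Sib_G(X)$ for its siblings, the nodes joined to $X$ by an undirected edge. The subgraph of a DAG $D$ induced by $\bA$ is $D[\bA]$.

A \emph{walk} is a sequence $V_0,\dots,V_n$ in which consecutive nodes are adjacent, and a \emph{path} is a walk without repeated nodes. A walk is \emph{directed} if every step is $V_i \to V_{i+1}$, and \emph{possibly directed} if no step is $V_i \gets V_{i+1}$ in $G$. We write $X \preceq Y$ if $X=Y$ or there is a possibly directed path from $X$ to $Y$. In this case $X$ is a possible ancestor of $Y$, and $Y$ is a possible descendant of $X$. Erasing the loops of a possibly directed walk leaves a possibly directed path, so $\preceq$ is transitive. If $G$ has a directed path from $X$ to $Y$, then $X$ is an \emph{explicit ancestor} of $Y$, written $X \in ExplAn_G(Y)$.

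In a DAG, an interior occurrence $V_i$ on a walk is a \emph{collider} if $V_{i-1} \to V_i \gets V_{i+1}$. The triple is a \emph{v-structure} if, in addition, $V_{i-1}$ and $V_{i+1}$ are distinct and non-adjacent.

Consider a treatment $T$ and an outcome $O \neq T$. If $T \not\preceq O$, the effect of $T$ on $O$ is zero throughout the MEC and counts as identifiable. If $T \preceq O$, the effect is identifiable when one adjustment set is valid throughout the MEC. This is equivalent to amenability \citep{perkovic2018,perkovic2020}.

\begin{definition}[Amenability]
The CPDAG $G$ is amenable relative to $(T,O)$ if no possibly directed path from $T$ to $O$ begins with an undirected edge.
\end{definition}

The \emph{forbidden set} $Forb_G(T,O)$ consists of $T$ and the possible descendants of all nodes $U \neq T$ that lie on a possibly directed path from $T$ to $O$.

\begin{definition}[Optimal adjustment set]
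\label{def:oset}
Let $T \preceq O$, and let $G$ be amenable relative to $(T,O)$. Then $Oset_G(T,O)$ is the set of nodes $W \notin Forb_G(T,O)$ that have a directed path to $O$ in $G$ on which every node after $W$ lies in $Forb_G(T,O) \setminus \{T\}$.
\end{definition}

These are the parents of $O$ other than $T$ in the forbidden projection of \citet{witte2020}. Def.~\ref{def:oset} is thus Defs.~2.2 and~2.3 of \citet{load}, written without naming the projection.

\section{RELATED WORK}

Local causal discovery methods such as MB-by-MB \citep{wang2014} recover the edges of the CPDAG at one node. \citet{fang2022} show that, given these edges, one CI test decides possible ancestry and another decides explicit ancestry. They also relate the second test to the Markov property of chain graphs \citep{frydenberg1990}. \citet{load} add the test for amenability. Our Lem.~\ref{lem:test} is a common generalization of these three results. Its proof uses two familiar ideas: shortening a possibly directed path \citep[Lem.~B.1]{zhang2008}, and describing d-connection by walks \citep{shachter1998,koster2002}.

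\citet{witte2020} introduced the view of the optimal adjustment set as a parent set after marginalization. The idea of marginalizing all possible descendants of the treatment is due to \citet{load}. The first two parts of our proof of Lem.~\ref{lem:marginal} are analogues, for this larger set, of Props.~7 and~10 of \citet{witte2020} on DAGs. The third part is related to Lem.~3.1 of \citet{snap}, on restricting a CPDAG to a set closed under possible ancestors. Our set is not closed in this way when the treatment has siblings, so we argue directly.

Recent work adds background knowledge to local discovery \citep{zheng2024} and to LOAD \citep{ahn2026,loadbk}. In particular, \citet[Thm.~3.4]{loadbk} obtain soundness and completeness in that setting by extending the modified forbidden projection to a larger class of partially directed graphs. In contrast, we stay in the original setting and remove the need to project a partially directed graph.

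\section{METHOD}

We first characterize the CI tests that LOAD uses to relate the targets. We then recall the algorithm, describe the marginal distribution seen by its last step, and state the theorem.

\subsection{Testing relations between targets}

Each test conditions on the parents of a node and on some of its siblings. Such a test detects whether one node can be reached from the other once the conditioning set is deleted.

\begin{lemma}
\label{lem:test}
Let $X \neq Y$ and $Pa_G(X) \subseteq \bS \subseteq Pa_G(X) \cup Sib_G(X)$. Then $X \dep Y \mid \bS$ iff some possibly directed path from $X$ to $Y$ contains no node of $\bS$.
\end{lemma}

The proof is in App.~\ref{app:test}. Conditioning on no sibling, on every sibling, or on one sibling gives the three tests.

\begin{corollary}
\label{cor:tests}
Let $X \neq Y$.
\begin{enumerate}
\item[(a)] $X \preceq Y$ iff $X \dep Y \mid Pa_G(X)$.
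\item[(b)] $X \in ExplAn_G(Y)$ iff $X \dep Y \mid Pa_G(X) \cup Sib_G(X)$.
\item[(c)] If $Y \notin Sib_G(X)$, then $G$ is amenable relative to $(X,Y)$ iff $V \indep Y \mid Pa_G(V) \cup \{X\}$ for every $V \in Sib_G(X)$.
\end{enumerate}
\end{corollary}

Parts (a) and (b) are Thms.~2 and~3 of \citet{fang2022}, and part (c) is the test in Lem.~4.3 of \citet{load}. We deduce them from Lem.~\ref{lem:test} in App.~\ref{app:tests}.

\subsection{Soundness and completeness of LOAD}
\label{sec:load}

Given distinct targets $X$ and $Y$, LOAD \citep[Alg.~3]{load} runs as follows. It obtains the parents, children and siblings of a node by calling MB-by-MB.

\begin{description}
\item[Step 1.] Use test (b) to check whether either target is an explicit ancestor of the other. If so, call it $T$ and the other $O$, report $O \not\preceq T$ with an identifiable zero effect of $O$ on $T$, and continue. Otherwise, apply test (a) in both directions and stop. In this case the effect of a possible ancestor is reported as not identifiable, and any other effect as identifiable and zero.
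\item[Step 2.] Apply test (c) to $(T,O)$. If some sibling fails it, report the effect of $T$ on $O$ as not identifiable and stop. Otherwise, report it as identifiable.
\item[Step 3.] Use test (a) to find the possible descendants of $T$, and hence the set
\begin{equation}
\label{eq:A}
\bA = \{T\} \cup \{W \in \bV : T \not\preceq W\}.
\end{equation}
\item[Step 4.] Run MB-by-MB for $O$ on the variables $\bA \cup \{O\}$. Return the parents it finds, except $T$, as the adjustment set.
\end{description}

For an effect reported as not identifiable, LOAD falls back on the locally valid parent sets of \citet{maathuis2009}. It also skips a CI test when the two nodes are adjacent, which we account for in the proof. Each call to MB-by-MB, including any cached Markov blanket it uses, refers to the variable set passed to that call.

Step 4 sees only a marginal distribution. We therefore need this marginal to be faithful to a DAG, and we need the relevant edges to be directed in that DAG's own CPDAG.

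\begin{lemma}
\label{lem:marginal}
Let $T \in ExplAn_G(O)$ with $T \neq O$, let $G$ be amenable relative to $(T,O)$, and let $\bA$ be as in \eqref{eq:A}. The distribution of $\bA \cup \{O\}$ is Markov and faithful to a DAG $D'$ whose CPDAG $G'$ satisfies
\[
Pa_{G'}(O) \setminus \{T\} = Oset_G(T,O).
\]
\end{lemma}

The proof is in App.~\ref{app:marginal}. The edge between $T$ and $O$ can be undirected in $G'$, as we show in App.~\ref{app:issue}. We can now state Thm.~4.3 of \citet{load}, with its guarantees written out.

\begin{theorem}
\label{thm:main}
LOAD is sound and complete. That is, for each of the two orderings $(T,O)$ of the targets:
\begin{enumerate}
\item It correctly reports whether $T$ is an explicit ancestor of $O$, a possible but not explicit ancestor of $O$, or not a possible ancestor of $O$.
\item It reports the effect of $T$ on $O$ as identifiable iff this effect is identifiable.
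\item For an identifiable effect, it returns $Oset_G(T,O)$ if $T \preceq O$, and reports a zero effect with no adjustment otherwise.
\end{enumerate}
\end{theorem}

The proof is in App.~\ref{app:main}.

\section{COMPARISON OF THE PROOFS}

Tab.~\ref{tab:compare} lists what each proof uses. Both take from the literature the correctness of MB-by-MB, the basic structure of CPDAGs, and the statistical meaning of amenability and of $Oset$. Beyond these, we cite two general facts about DAGs, (F3) and (F4) in App.~\ref{app:facts}. Neither concerns local tests or adjustment sets. We assume no lemma of \citet{load} or \citet{fang2022}.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\begin{tabular}{@{}p{0.16\linewidth}p{0.48\linewidth}p{0.28\linewidth}@{}}
\toprule
Task & \citet[App.~D]{load} & This paper \\
\midrule
Ancestry & Two theorems of \citet{fang2022} & Lem.~\ref{lem:test} \\
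\addlinespace
Identifiability & Lem.~B.1 of \citet{zhang2008}; four path cases, using the back-door criterion of \citet{maathuis2015} and an ancestry theorem & Lem.~\ref{lem:test} again, and one path-shortening rule \\
\addlinespace
Adjustment set & Two successive projections of $G$, using \citet{witte2020}, \citet{snap} and Meek's rules & One projection of a DAG \\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSIONS}

We proved that LOAD is sound and complete from two lemmas, one for all of its tests and one for its final marginalization. Both use the absence of partially directed cycles in a CPDAG. Background knowledge can create such cycles, so extending the argument to that setting is left for future work.

\begin{thebibliography}{99}
\small

\bibitem[Ahn et~al.(2026)]{ahn2026}
S.~W. Ahn, A.~Leite, J.~L. De~Melo~Costa, F.~Popineau, B.-L. Doan and A.~Rimmel.
Knowledge-informed local causal discovery of optimal adjustment sets. arXiv:2607.04447, 2026.

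\bibitem[Andersson et~al.(1997)]{andersson1997}
S.~A. Andersson, D.~Madigan and M.~D. Perlman.
A characterization of Markov equivalence classes for acyclic digraphs. \emph{Annals of Statistics}, 25(2), 1997.

\bibitem[Fang et~al.(2022)]{fang2022}
Z.~Fang, Y.~Liu, Z.~Geng, S.~Zhu and Y.~He.
A local method for identifying causal relations under Markov equivalence. \emph{Artificial Intelligence}, 305, 2022.

\bibitem[Frydenberg(1990)]{frydenberg1990}
M.~Frydenberg.
The chain graph Markov property. \emph{Scandinavian Journal of Statistics}, 17, 1990.

\bibitem[Henckel et~al.(2022)]{henckel2022}
L.~Henckel, E.~Perkovi\'c and M.~H. Maathuis.
Graphical criteria for efficient total effect estimation via adjustment in causal linear models. \emph{Journal of the Royal Statistical Society, Series B}, 84(2), 2022.

\bibitem[Koster(2002)]{koster2002}
J.~T.~A. Koster.
Marginalizing and conditioning in graphical models. \emph{Bernoulli}, 8(6), 2002.

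\bibitem[Maathuis and Colombo(2015)]{maathuis2015}
M.~H. Maathuis and D.~Colombo.
A generalized back-door criterion. \emph{Annals of Statistics}, 43(3), 2015.

\bibitem[Maathuis et~al.(2009)]{maathuis2009}
M.~H. Maathuis, M.~Kalisch and P.~B\"uhlmann.
Estimating high-dimensional intervention effects from observational data. \emph{Annals of Statistics}, 37(6A), 2009.

\bibitem[Meek(1995)]{meek1995}
C.~Meek.
Causal inference and causal explanation with background knowledge. In \emph{UAI}, 1995.

\bibitem[Perkovi\'c(2020)]{perkovic2020}
E.~Perkovi\'c.
Identifying causal effects in maximally oriented partially directed acyclic graphs. In \emph{UAI}, 2020.

\bibitem[Perkovi\'c et~al.(2018)]{perkovic2018}
E.~Perkovi\'c, J.~Textor, M.~Kalisch and M.~H. Maathuis.
Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. \emph{Journal of Machine Learning Research}, 18, 2018.

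\bibitem[Richardson et~al.(2023)]{richardson2023}
T.~S. Richardson, R.~J. Evans, J.~M. Robins and I.~Shpitser.
Nested Markov properties for acyclic directed mixed graphs. \emph{Annals of Statistics}, 51(1), 2023.

\bibitem[Rotnitzky and Smucler(2020)]{rotnitzky2020}
A.~Rotnitzky and E.~Smucler.
Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Schubert et~al.(2025)]{snap}
M.~Schubert, T.~Claassen and S.~Magliacane.
SNAP: Sequential non-ancestor pruning for targeted causal effect estimation with an unknown graph. In \emph{AISTATS}, 2025.

\bibitem[Schubert et~al.(2026a)]{load}
M.~Schubert, T.~Claassen and S.~Magliacane.
Local causal discovery for statistically efficient causal inference. In \emph{AISTATS}, 2026. arXiv:2510.14582. Numbering follows the AISTATS version.

\bibitem[Schubert et~al.(2026b)]{loadbk}
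M.~Schubert, T.~Aslanidis, T.~Claassen and S.~Magliacane.
Integrating background knowledge for scalable causal discovery. arXiv:2607.10456, 2026.

\bibitem[Shachter(1998)]{shachter1998}
R.~D. Shachter.
Bayes-Ball: The rational pastime. In \emph{UAI}, 1998.

\bibitem[Verma and Pearl(1990)]{verma1990}
T.~Verma and J.~Pearl.
Equivalence and synthesis of causal models. In \emph{UAI}, 1990.

\bibitem[Wang et~al.(2014)]{wang2014}
C.~Wang, Y.~Zhou, Q.~Zhao and Z.~Geng.
Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. \emph{Computational Statistics \& Data Analysis}, 77, 2014.

\bibitem[Witte et~al.(2020)]{witte2020}
J.~Witte, L.~Henckel, M.~H. Maathuis and V.~Didelez.
On efficient adjustment in causal graphs. \emph{Journal of Machine Learning Research}, 21(246), 2020.

\bibitem[Zhang(2008)]{zhang2008}
J.~Zhang.
On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. \emph{Artificial Intelligence}, 172, 2008.

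\bibitem[Zheng et~al.(2024)]{zheng2024}
Q.~Zheng, Y.~Liu and Y.~He.
Local causal discovery with background knowledge. arXiv:2408.07890, 2024.

\end{thebibliography}

\appendix

\section{AN ISSUE WITH THE MODIFIED FORBIDDEN PROJECTION}
\label{app:issue}

Lem.~4.4 of \citet{load} asserts that the projection of $G$ onto $\bA \cup \{O\}$ is a CPDAG. The original proof uses this to conclude that MB-by-MB recovers the parents of $O$ in that projection. The assertion can fail.

\begin{example}
Take the DAG with edges
\[
V_1 \to T \gets V_2, \qquad V_1 \to O \gets V_2, \qquad T \to M \to O.
\]
Every edge except $T \to M$ belongs to a v-structure, and reversing $T \to M$ would create a new one. The DAG is therefore its own CPDAG, and it is amenable relative to $(T,O)$. The projection replaces $T \to M \to O$ by $T \to O$. Reversing this new edge gives a DAG with the same skeleton and v-structures. Hence the projection is not a CPDAG, and Step 4 finds $T - O$.
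\end{example}

LOAD still returns the correct set $\{V_1,V_2\}$ here. The last part of App.~\ref{app:marginal} shows that, in general, $T \to O$ is the only edge into $O$ that can lose its orientation.

\section{PROOFS}

\subsection{Useful Results from Literature}
\label{app:facts}

\begin{description}
\item[(F1)] Two DAGs are Markov equivalent iff they have the same skeleton and v-structures \citep{verma1990}. In particular, the edges of a v-structure are directed in the CPDAG.

\item[(F2)] A CPDAG has no partially directed cycle: if it contains $U \to V$, then $V \not\preceq U$. It also has no induced subgraph $U \to V - W$ \citep[Thm.~4.1]{andersson1997}.

\item[(F3)] For every node $T$, some DAG $D$ in the MEC has $Pa_D(T) = Pa_G(T)$ \citep[Lem.~3.1, with the empty set of siblings]{maathuis2009}.

\item[(F4)] The latent projection of a DAG $D$ onto a node set $\mathbf{K}$ has an edge $U \to W$ when $D$ has a directed path from $U$ to $W$ with no interior node in $\mathbf{K}$. It has an edge $U \leftrightarrow W$ when $D$ has a collider-free path $U \gets \cdots \to W$ with no interior node in $\mathbf{K}$. If there are no bidirected edges, the projection is a DAG with the same d-separations as $D$ among the nodes of $\mathbf{K}$ (\citealp{verma1990,richardson2023}; see also \citealp[Def.~4]{witte2020}).

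\item[(F5)] If the CI relations of its input variables are the d-separations of a DAG on those variables, MB-by-MB returns the parents, children and siblings of its target in the CPDAG of that DAG \citep[Thm.~3]{wang2014}.
\end{description}

By (F2), if $G$ contains $U \to V - W$, then $U$ and $W$ are adjacent and their edge must be $U \to W$. This well-known rule \citep{meek1995} has two consequences.

\begin{description}
\item[(C1)] \emph{If $U \preceq V \preceq U$, then $Pa_G(U) = Pa_G(V)$.} By (F2), a possibly directed path from $U$ to $V$ is undirected, and the rule carries parents along it in both directions.

\item[(C2)] \emph{A possibly directed path whose first edge is directed has a subsequence that is a directed path in $G$ with the same endpoints.} At the first undirected edge we have $U \to V - W$. Drop $V$, using the edge $U \to W$, and repeat.
\end{description}

\subsection{Proof of Lem.~\ref{lem:test}}
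\label{app:test}

\begin{proof}
If $Y \in \bS$, both sides are false, so let $Y \notin \bS$. Fix a DAG $D$ in the MEC. Colliders always refer to $D$.

We first observe that \emph{a collider on a possibly directed walk can be skipped}. Let $U,C,W$ be consecutive on such a walk, with $U \to C \gets W$ in $D$. Since $C \gets W$ is not in $G$, the triple is not a v-structure, by (F1). So either $U=W$, and we merge the two occurrences, or $U$ and $W$ are adjacent. In the latter case their edge in $G$ is not $U \gets W$, by (F2) and $U \preceq W$. Either way the walk without $C$ is possibly directed.

For the ``if'' direction, take a shortest possibly directed path from $X$ to $Y$ that avoids $\bS$. By the observation it has no collider, so it is d-connecting given $\bS$.

For the ``only if'' direction, take a d-connecting path in $D$. At each collider outside $\bS$, insert a detour along a shortest directed path to $\bS$ and back. This gives a walk $X=V_0,\dots,V_n=Y$ on which the occurrences of nodes of $\bS$ are exactly the colliders.

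We claim that this walk is possibly directed. Otherwise, let $i$ be the first index with $V_i \gets V_{i+1}$ in $G$, so that $X \preceq V_i$. Let $j \le i$ be the smallest index with $V_j \gets \cdots \gets V_{i+1}$ in $D$. Then either $j=0$, or $V_j$ is a collider and so lies in $\bS \subseteq Pa_G(X) \cup Sib_G(X)$. In both cases $V_i \preceq V_j \preceq X$. Now (C1) gives
\[
V_{i+1} \in Pa_G(V_i) = Pa_G(X) \subseteq \bS .
\]
But $V_{i+1}$ is not a collider, since $V_i \gets V_{i+1}$. This contradiction proves the claim.

No two colliders are consecutive, so we can skip all of them at once. The remaining walk is possibly directed and avoids $\bS$. Erasing its loops gives the required path.
\end{proof}

\subsection{Proof of Cor.~\ref{cor:tests}}
\label{app:tests}

\begin{proof}
By (F2), a possibly directed path never visits a parent of its first node. Hence (a) is Lem.~\ref{lem:test} with $\bS = Pa_G(X)$.

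For (b), take $\bS = Pa_G(X) \cup Sib_G(X)$. A directed path from $X$ avoids $\bS$ by (F2). Conversely, a possibly directed path from $X$ to $Y$ that avoids $\bS$ begins with a directed edge, so (C2) gives a directed path from $X$ to $Y$.

For (c), apply Lem.~\ref{lem:test} to $V \in Sib_G(X)$ and $Y$, with $\bS = Pa_G(V) \cup \{X\}$. Dependence holds iff some possibly directed path from $V$ to $Y$ avoids $X$. Equivalently, some possibly directed path from $X$ to $Y$ begins with $X - V$. Amenability says that this happens for no sibling $V$.
\end{proof}

\subsection{Proof of Lem.~\ref{lem:marginal}}
\label{app:marginal}

\begin{proof}
By (F3), choose $D$ in the MEC with $Pa_D(T) = Pa_G(T)$. Then \emph{no edge of $D$ enters $\bA$ from outside}. Indeed, if $U \to W$ in $D$ and $U \notin \bA$, then $T \preceq U \preceq W$. Also $W \neq T$, because $T \preceq U$ excludes $U \in Pa_G(T)$ by (F2). So $W \notin \bA$.

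\medskip\noindent\textbf{The marginal DAG.}
Let $D'$ be the latent projection of $D$ onto $\bA \cup \{O\}$. Among these nodes, only $O$ can have a parent outside $\bA$ in $D$. Hence $D'$ has no bidirected edge, and it consists of $D[\bA]$ and edges into $O$. By (F4), the distribution of $\bA \cup \{O\}$ is Markov and faithful to $D'$. A directed path from $T$ to $O$ in $G$ meets $\bA$ only in $T$, so $D'$ contains $T \to O$.

\medskip\noindent\textbf{The parents of $O$ in $D'$.}
For $W \notin \{T,O\}$, the edge $W \to O$ is in $D'$ iff
\begin{equation}
\label{eq:parent}
W \in \bA \text{ and $D$ has a directed path from $W$ to $O$ whose later nodes are outside } \bA .
\end{equation}
Such a path is possibly directed in $G$. Its first edge $W \to U$ is directed in $G$, since otherwise $T \preceq U \preceq W$. By (C2), we may therefore replace $D$ by $G$ in \eqref{eq:parent}.

Next, every node $U \neq T$ on a directed path to $O$ in $G$ satisfies
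\[
U \notin \bA \iff U \in Forb_G(T,O).
\]
If $U$ is forbidden, then $T \preceq U$ by transitivity. Conversely, if $T \preceq U$, follow a possibly directed path from $T$ to $U$ and then the directed path from $U$ to $O$. No node repeats, by (F2), so $U$ lies on a possibly directed path from $T$ to $O$ and is forbidden. This equivalence turns \eqref{eq:parent} into Def.~\ref{def:oset}. Thus $Pa_{D'}(O) = Oset_G(T,O) \cup \{T\}$.

\medskip\noindent\textbf{The parents of $O$ in $G'$.}
Since $Pa_{G'}(O) \subseteq Pa_{D'}(O)$, it remains to show that $G'$ contains $W \to O$ for each $W \in Oset_G(T,O)$. If $W$ is not adjacent to $T$, then $W \to O \gets T$ is a v-structure of $D'$, and (F1) applies. Otherwise, $G$ contains $W \to T$, because $T \not\preceq W$.

In that case, let $E$ be any DAG equivalent to $D'$. By (F1), $E[\bA]$ has the skeleton and v-structures of $D'[\bA]=D[\bA]$. Replace $D[\bA]$ by $E[\bA]$ inside $D$. Since no edge enters $\bA$, any directed cycle or v-structure either lies within $\bA$ or uses no edge within $\bA$. The result is therefore a DAG with the skeleton and v-structures of $D$. It belongs to the MEC, so it contains $W \to T$, and hence so does $E$.

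As $E$ was arbitrary, $G'$ contains $W \to T$. It also contains $T \to O$ or $T - O$. An undirected edge $O - W$ would close a partially directed cycle, contradicting (F2) for $G'$. Hence $G'$ contains $W \to O$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}
\label{app:main}

\begin{proof}
By (F5), the neighborhoods used in Steps 1--3 are those of $G$. Skipping tests for adjacent nodes changes no answer. In tests (a) and (b), LOAD treats a neighbor as independent if it is in the conditioning set and as dependent otherwise, which is correct. In test (c), it treats a sibling $V$ of $T$ that is adjacent to $O$ as dependent on $O$. This is also correct: there $T \in ExplAn_G(O)$, so $O \not\preceq T$ by (F2), and $O$ is not in $Pa_G(V) \cup \{T\}$.

By Cor.~\ref{cor:tests}(a,b), the relations tested in Step 1 are correct. The relation it infers without a test, $O \not\preceq T$ when $T \in ExplAn_G(O)$, holds by (F2). This proves item 1. For items 2 and 3, fix an ordering $(T,O)$ of the targets.

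If $T \not\preceq O$, the effect is identifiable and zero, as Step 1 reports.

If $T \preceq O$ but $T \notin ExplAn_G(O)$, take a possibly directed path from $T$ to $O$. By (C2), its first edge is undirected. So $G$ is not amenable and the effect is not identifiable, as Step 1 reports.

If $T \in ExplAn_G(O)$, then $O \notin Sib_G(T)$ by (F2), and Step 2 decides amenability, and hence identifiability, by Cor.~\ref{cor:tests}(c). In the amenable case, Step 3 finds $\bA$ by Cor.~\ref{cor:tests}(a). By Lem.~\ref{lem:marginal} and (F5) applied to $D'$, Step 4 then returns $Pa_{G'}(O) \setminus \{T\} = Oset_G(T,O)$.
\end{proof}

\end{document}
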